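# Runtime Monitoring of Dynamic Fairness in Populations with Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker that acts repeatedly on one population changes that population, and thereby its own fairness. Henzinger, Karimi, Kueffner, and Mallik showed how to monitor this process when the effect of every event is known. Without that knowledge, the standard guarantee for drifting distributions is an error of order $N^{-1/3}$ in a population of size $N$. We achieve $N^{-1/2+o(1)}$ from an anonymous log of inputs and decisions. We assume that individuals arrive uniformly at random, that their responses follow a time-invariant law, and that every input of the decision maker is logged. The input set $\mathcal X$ and action set $\mathcal Y$ must satisfy $m:=1+|\mathcal X|(|\mathcal Y|-1)=N^{o(1)}$. The response law is unknown, individuals may have arbitrary hidden states and influence each other, and the policy may change adaptively at every step. With $\Lambda=\sqrt{\ln N\ln m}$, the minimax error for tracking the current average well-being, in root mean square over $N$ steps, is $N^{-1/2}e^{(1/2+o(1))\Lambda}$. Our monitor attains this rate. It also outputs intervals that are valid at all times simultaneously, and their root-mean-square radius is optimal up to a factor of two in the coefficient of $\Lambda$. If one input bit is missing from the log, the minimax error returns to order $N^{-1/3}$.

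## 1 Introduction

A policy that looks fair today can widen the gap between two groups over time, because people are changed by the decisions they receive [10, 18]. Henzinger, Karimi, Kueffner, and Mallik [13] proposed to detect this with a *runtime monitor*: a third party that reads the stream of decisions and maintains a confidence interval for the present gap. Their monitor knows nothing about the policy, and its error after $t$ events is $O(t^{-1/2})$.

This guarantee rests on a *change function*, which tells the monitor exactly how each observed event moves the population mean. Relaxing this requirement, and allowing partial observability, are among the open problems of [13].

Consider a bank. The effect of a rejected loan depends on the applicant's savings, earlier experiences, and acquaintances. An auditor sees none of these. Two identical log entries can have opposite effects, so a change function need not even exist. The auditor does know that one event moves the mean of $N$ people by at most $1/N$. A moving average then has error $O(N^{-1/3})$, and in general this is the best that a bound on the drift allows.

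We show that the auditor can do polynomially better without knowing how people respond. We consider $N$ individuals who arrive uniformly at random and update a hidden state by an unknown, time-invariant law. The decision maker reads a logged feature from a finite set $\mathcal X$ and takes a logged action from a finite set $\mathcal Y$. Put

$$m=1+|\mathcal X|(|\mathcal Y|-1),\qquad \Lambda=\sqrt{\ln N\,\ln m}.$$

Suppose that $m=N^{o(1)}$, so that $e^{\Lambda}=N^{o(1)}$. Errors and radii below are root mean squares over an epoch of $N$ steps. The bounds on radii are for a fixed confidence level and polynomially many epochs.

- **A monitor without a change function.** Under every unknown adaptive policy, it tracks the average well-being with error at most $N^{-1/2}e^{(1/2+o(1))\Lambda}$. Its intervals are valid at all times and have radius at most $N^{-1/2}e^{(1+o(1))\Lambda}$. It uses $N^{o(1)}$ operations per step. No bound depends on the number of hidden states (Theorem 1).
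- **Early warning.** If the policy is fixed and published in advance, the radius improves to $N^{-1/2}e^{(1/2+o(1))\Lambda}$. Outside a vanishing fraction of steps, such intervals can be issued $N^{1-o(1)}$ steps ahead (Theorem 2).
- **A matching lower bound.** No monitor has error or radius below $N^{-1/2}e^{(1/2-o(1))\Lambda}$, even for a published policy (Theorem 3).
- **Complete logs are necessary.** If an unknown policy can read one unlogged bit, the optimal error has order $N^{-1/3}$, even when the response law is known (Theorem 4).

The population needs about $N$ steps to change appreciably. On that time scale, the change function is therefore worth only a subpolynomial factor in accuracy, whereas a complete log of the inputs is worth a polynomial one.

The proofs have three main ingredients. First, the unknown policy can be replaced by the most recent decision taken on each feature. Second, the unknown dynamics unfold into a hierarchy of rates, whose deeper levels need to be re-estimated less often. Third, the lower bound comes from a policy that traverses a tree with geometrically shrinking edges.

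### Related Work

Fairness monitors exist for static distributions [2], for Markov chains [14], and for stationary hidden Markov chains with a known mixing-time bound [15]. A recent tool is [4]. Cano, Henzinger, and Kueffner [8] survey the area, and their treatment of additive dynamics again assumes a known change function. Fairness shields [9] intervene on the sequence of decisions. Our target is the present state of a population that need not be stationary or mixing.

Learning under drift at most $\Delta$ per step has optimal error of order $\Delta^{1/3}$ [3, 20], and Mazzetto and Upfal [20] compete with the best window without knowing $\Delta$. Here $\Delta=1/N$. To our knowledge, this was the best general guarantee for our problem. Theorem 4 embeds the usual cube-root lower bound in a population.

Expanding a controlled system in iterated integrals of its input is the classical Chen–Fliess expansion [11]. Regression on these integrals is known as signature regression [17], with statistical guarantees in [5, 6]. Those guarantees concern samples of measured input paths. We have one trajectory, and its input, the decision rule, is unobserved and adaptive. We use the regression bounds of [1, 22], the perturbed test function method [16], the generating series of subword counts [19], and the cancellation of retraced paths in iterated integrals [12].

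## 2 Problem Setup

### 2.1 The Hidden-State Population Model

As in [13], the decision maker is the *agent* and the population is the *environment*. Let $|\mathcal X|,|\mathcal Y|\ge2$ and $N\ge m$. An environment consists of a measurable state space $S$, initial states of $N$ individuals, a feature kernel $Q(x\mid s)$, and a response kernel $K(ds'\mid s,\bar s,x,y)$.

**Assumption 1.** At each step $t=0,1,\dots$:

1. The agent chooses a rule $\pi_t(y\mid x)$. The choice may depend on the entire past, including the hidden states.
2. An individual and a peer are drawn independently and uniformly from the population. Call their states $s$ and $\bar s$.
3. The individual shows a feature $X_t\sim Q(\cdot\mid s)$ and receives an action $Y_t\sim\pi_t(\cdot\mid X_t)$.
4. The individual moves to a state drawn from $K(\cdot\mid s,\bar s,X_t,Y_t)$. All other states are unchanged.

The monitor knows $N$ and observes only the pairs $(X_t,Y_t)$. It does not know $S$, $Q$, $K$, the initial states, or the rules. A state may hold a person's entire history. The assumption excludes external shocks that alter the response law, and decisions based on unlogged information about the current individual.

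Let $\mathcal F_t$ contain everything that precedes the draw at step $t$, including $\pi_t$.

### 2.2 Time-Varying Well-Being

Let $\mu_t$ be the empirical distribution of the states before step $t$. For a known *well-being function* $f:\mathcal X\to[0,1]$, define

$$p_t(x)=\int Q(x\mid s)\,\mu_t(ds),\qquad \psi_t=\sum_x f(x)p_t(x).$$

Thus $\psi_t$ is the average well-being of the population as it actually stands at time $t$. The disparity between two groups is a weighted difference of two such quantities. We first study $\psi_t$ and return to groups in Section 5.

### 2.3 The Monitoring Problem

At time $t$, a monitor uses the earlier observations to output an estimate $\hat\psi_t$ and a radius $\varepsilon_t$. It is *pointwise sound* if $\mathbb P(|\hat\psi_t-\psi_t|\le\varepsilon_t)\ge1-\delta$ for every $t$, as required in [13]. It is *uniformly sound* if, with probability at least $1-\delta$, this inequality holds for all $t$ together.

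An action that has never been tried has an unknown effect, so we cannot expect high precision at every step. We average over *epochs*, where epoch $i\ge1$ consists of the steps $(i-1)N,\dots,iN-1$.

**Problem 1.** Design a monitor that is sound for all agents and environments satisfying Assumption 1, and that minimizes the worst-case epoch averages of $\varepsilon_t^2$ and $\mathbb E(\hat\psi_t-\psi_t)^2$.

Below, $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm.

## 3 An Interval Estimator for the Time-Varying Well-Being

### 3.1 Warm-Up: An Urn of Coins

We begin with a heuristic. An urn holds $N$ coins. At each step we draw a coin, toss it, apply one of $m$ treatments with unknown effects, and put it back. What is the average bias in the urn now?

Each treatment moves the average at some rate. These $m$ rates drift as the coins change. Their drift is governed by $m^2$ second-order rates, and so on. Every rate is an average over the urn, so it moves by only $O(1/N)$ per step.

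Suppose we re-estimate the $m^j$ rates of level $j$ once every $Nm^j/n$ steps. Each level then costs $n$ parameters per epoch. An error at level $j+1$ reaches level $j$ damped by the factor $m^j/n$. Cutting the hierarchy where $m^j=n$ therefore leaves an error of about $\exp(-\ln^2 n/(2\ln m))$. This equals $N^{-1/2}$ when $n=e^\Lambda$. Fitting that many parameters to $N$ tosses suggests the error $N^{-1/2}e^{\Lambda/2}$.

### 3.2 The Interval Estimator

In the full model, the treatment is a rule $\pi_t$, of which the monitor sees only one application. Fix a default action $y_0$ and the $m$-letter alphabet

$$\Sigma=\{0\}\cup\{(x,y):x\in\mathcal X,\ y\ne y_0\}.$$

Write $\pi_t[0]=1$ and $\pi_t[(x,y)]=\pi_t(y\mid x)$. The monitor restarts in each epoch, and we count time from the start of the epoch.

The monitor's substitute for $\pi_t$ is the *last-decision rule* $u_t$. Set $u_t[0]=1$. Set $u_t[(x,y)]=1$ if the latest arrival with feature $x$ before time $t$ received action $y$. Otherwise, or if there was no such arrival, set $u_t[(x,y)]=0$.

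Define the depth and the reset periods by

$$k=\left\lceil\sqrt{\ln N/\ln m}\,\right\rceil,\qquad B_j=\left\lceil\frac{Nm^{j-k-1}}{4k}\right\rceil\quad(0\le j<k).$$

Let $\mathbb R^d$ have one basis vector $e_{w,t}$ for each word $w\in\Sigma^*$ with $|w|<k$ and each multiple $t\in[0,N)$ of $B_{|w|}$. The monitor keeps vector registers $v_w(t)$, with $v_w(t)=0$ for $|w|=k$. For $|w|<k$,

$$v_w(t)=\begin{cases}e_{w,t}&\text{if }B_{|w|}\text{ divides }t,\\[2pt] v_w(t-1)+\dfrac{4k}{N}\displaystyle\sum_{a\in\Sigma}u_{t-1}[a]\,v_{aw}(t-1)&\text{otherwise.}\end{cases}\tag{1}$$

Write $v_t=v_\emptyset(t)$ for the register of the empty word. In epoch $i$, put

$$\Gamma=4k^2m^{k+1}\ln(1+4N),\qquad \ell=\ln\frac{4m^k\,i(i+1)}{\delta},$$

$$\rho=60k^2m\sqrt{\ell/N},\qquad \beta=\sqrt{\Gamma+\ell}+3\rho\sqrt N+\sqrt d.$$

**Algorithm 1: PopEstimator.**

*Init,* at the start of each epoch: set $V_0=I_d$ and $U_0=0$.

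*Compute,* at time $t$:

1. Update the registers by (1). Set $\hat\theta_t=V_t^{-1}U_t$ and $q_t=v_t^\top V_t^{-1}v_t$.
2. Output $\hat\psi_t=\langle\hat\theta_t,v_t\rangle$, clipped to $[0,1]$, and $\varepsilon_t=\beta\sqrt{q_t}+3\rho$.
3. Read $(X_t,Y_t)$ and form $u_{t+1}$. Set $V_{t+1}=V_t+v_tv_t^\top$ and $U_{t+1}=U_t+f(X_t)v_t$.

### 3.3 Soundness and Precision of the Interval Estimator

We state the main steps here, all under Assumption 1. Full proofs are in Appendix A.

**A hierarchy of hidden rates.** The first lemma makes the warm-up precise.

**Lemma 1.** There are $\mathcal F_t$-measurable variables $c_w(t)\in[-1,1]$, for $|w|\le k$, with $c_\emptyset(t)=\psi_t$ and the following properties.

- (a) $|c_w(t+1)-c_w(t)|\le2(|w|+1)/N$.
- (b) If $|w|<k$ and $a=(x,y)$, then $|c_{aw}(t)|\le p_t(x)$.
- (c) If $|w|<k$, then
$$\Big|\mathbb E[c_w(t+1)-c_w(t)\mid\mathcal F_t]-\frac{4k}{N}\sum_a\pi_t[a]\,c_{aw}(t)\Big|\le\frac{2k^2}{N^2}.$$

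**Replacing the policy by the last decisions.** The rules $u_t$ and $\pi_t$ may be far apart at every step. Their cumulative effects nevertheless agree, even when some features are arbitrarily rare.

**Lemma 2.** Fix an epoch and any $\ell\ge1$, and let $\rho=60k^2m\sqrt{\ell/N}$. With probability at least $1-2m^ke^{-\ell}$, all $|w|<k$ and all $0\le s\le t<N$ satisfy

$$\Big|c_w(t)-c_w(s)-\frac{4k}{N}\sum_{\tau=s}^{t-1}\sum_a u_\tau[a]\,c_{aw}(\tau)\Big|\le\rho.$$

**Reduction to linear regression.** Let $\theta\in[-1,1]^d$ be the random vector whose $(w,t)$ coordinate is $c_w(t)$.

**Lemma 3.** We have $d\le4k^2m^{k+1}$ and $\|v_t\|_1\le2$. The residual $b_t=\psi_t-\langle\theta,v_t\rangle$ is $\mathcal F_t$-measurable. On the event of Lemma 2, $|b_t|\le3\rho$ throughout the epoch.

These lemmas lead to the main upper bound.

**Theorem 1.** Let $\delta\in(0,1)$. For every agent and environment satisfying Assumption 1, PopEstimator is uniformly sound and uses $O(\Gamma^2)$ real registers and arithmetic operations per step. In epoch $i$,

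$$\frac1N\sum_t\mathbb E(\hat\psi_t-\psi_t)^2\le\frac{C\,\Gamma}{N},\qquad \frac1N\sum_t\varepsilon_t^2\le\frac{C\,\Gamma^2\ln(2i/\delta)}{N},$$

where the second bound holds on every run. Moreover $\Gamma\le Cm^2(\ln N)^2e^\Lambda$, which is $e^{(1+o(1))\Lambda}$ when $m=N^{o(1)}$.

Applying the theorem to the indicator of each feature gives confidence sets for the whole distribution $p_t$. Thus, for $m=N^{o(1)}$, every $1$-Lipschitz function of $p_t$ in total variation can also be monitored at rate $N^{-1/2+o(1)}$.

**Published policies.** We call a policy *published* if its sequence of rules is fixed in advance and known to the monitor. The registers can then be computed ahead of time.

**Theorem 2.** Suppose that Assumption 1 holds and the policy is published, and let $h\ge0$ be an integer. There is a uniformly sound monitor whose interval for $\psi_t$ uses only the observations before time $t-h$. Outside a set of at most $3h\Gamma$ steps of epoch $i$, its radii satisfy

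$$\frac1N\sum_t\varepsilon_t^2\le\frac{Cm^2\,\Gamma\ln^3(Ni/\delta)}{N}.$$

For $h=0$, no step is excluded. For $h=o(N/\Gamma)$, the excluded fraction vanishes.

## 4 The Limits of Monitoring

### 4.1 A Matching Lower Bound

We now show that the factor $e^{\Lambda/2}$ is unavoidable. Proofs are in Appendix B.

Associate a deterministic rule with each letter. Rule $0$ always takes action $y_0$. Rule $(x,y)$ takes action $y$ on feature $x$ and action $y_0$ elsewhere. A *schedule* $\sigma\in\Sigma^N$ applies rule $\sigma_t$ at time $t$.

**A schedule with many independent effects.** Each individual experiences a random subsequence of the schedule. For a length $\kappa$, let $A_\sigma$ be the matrix with rows $0\le t<N$ and columns $w\in\Sigma^\kappa$ whose $(t,w)$ entry counts the occurrences of $w$ as a subsequence of $\sigma_0\cdots\sigma_{t-1}$.

**Lemma 4.** Let $r\ge1$ be an integer, $\kappa=r^2$, $M=2m^r$, and $N\ge8\kappa rM^r$. For some schedule $\sigma$, at least $m^\kappa/(\kappa+1)$ singular values of $A_\sigma$ are at least $N^{\kappa+1/2}/H$, where

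$$H=2\cdot8^\kappa m^{\kappa/2}(16\kappa r)^{\kappa+1/2}M^{(\kappa(r+1)+r)/2}.$$

In particular, $\ln H=(\tfrac12+O(1/r))\,\kappa^2\ln m$, uniformly in $m$.

**Individuals who remember their treatment.** Such individuals turn these singular directions into trajectories of the well-being. Let $\bar f$ be the average of $f$ over $\mathcal X$. Let $\mathbb P_0$ be the law of the first $N$ observations in the *static environment*, where the features are independent and uniform.

**Lemma 5.** Fix $\eta\in(0,1)$. Let $N\to\infty$ with $m=N^{o(1)}$, and let $f$ attain both $0$ and $1$. There are a schedule and a subspace $\mathcal U\subseteq\mathbb R^N$ of dimension $D=e^{(1-\eta-o(1))\Lambda}$ with the following property. Each $z\in\mathcal U$ with $\|z\|^2\le D$ has an environment, with observation law $\mathbb P_z$, such that

$$\mathbb E\psi_t=\bar f+z_t,\qquad \operatorname{Var}\psi_t\le N^{-1-\eta/2},\qquad \mathrm{KL}(\mathbb P_z\,\|\,\mathbb P_0)\le2m\|z\|^2+o(1),$$

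uniformly in $z$ and $t<N$. These environments have finitely many states and no peer influence.

**Theorem 3.** Let $N\to\infty$ with $m=N^{o(1)}$, and let $f$ attain both $0$ and $1$. There is a published schedule for which the following hold in the first epoch, even for randomized monitors that read all $N$ observations before answering.

1. Every monitor has, in some environment,
$$\frac1N\sum_t\mathbb E(\hat\psi_t-\psi_t)^2\ge\frac{e^{(1-o(1))\Lambda}}{N}.$$
2. Every monitor that is pointwise sound in all environments with $\delta\le1/4$ has, in the static environment,
$$\frac1N\sum_t\mathbb E\,\varepsilon_t^2\ge\frac{e^{(1-o(1))\Lambda}}{N}.$$

By Theorems 1 and 3, the minimax root-mean-square error is $N^{-1/2}e^{(1/2+o(1))\Lambda}$, both for published policies and for unknown adaptive ones. By Theorems 2 and 3, this is also the optimal radius for published policies at any fixed $\delta\le1/4$.

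### 4.2 One Unlogged Input

Suppose that each arrival also shows a fresh fair bit $W_t$, which the agent may read but the log omits.

**Theorem 4.** Let $\mathcal X=\mathcal Y=\{0,1\}$ and $f(x)=x$, and let $N$ be even and large. With one unlogged bit, there is an environment in which every monitor, even one that knows the environment, has

$$\frac1N\sum_{t<N}\mathbb E(\hat\psi_t-\psi_t)^2\ge cN^{-2/3}$$

under some non-adaptive policy that is unknown to the monitor.

A moving average of the last $\lceil N^{2/3}\rceil$ observations matches this bound.

## 5 A Dynamic Lending Problem

### 5.1 Problem Formulation

We revisit the lending problem of [13, 18] under Assumption 1. A feature consists of a group $g\in\{A,B\}$ and a score in $\{0,\dots,c_{\max}\}$, where $c_{\max}\ge1$ is fixed. The bank grants or rejects each application. Group membership is permanent, the group sizes $N_A,N_B$ are known, and $N_0=\min(N_A,N_B)=\Omega(N)$. The monitor does not see repayments or know their effect on scores.

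The fairness property $\varphi_t$ is the average score of $A$ minus that of $B$, divided by $c_{\max}$. In this section, $\delta$ is fixed and the horizon $T$ is polynomial in $N$.

### 5.2 The Runtime Monitor

For each group $g$, let $f_g$ equal the normalized score on that group and zero on the other, and let $\psi_t^g$ be the corresponding well-being. Then

$$\varphi_t=\frac{N}{N_A}\psi_t^A-\frac{N}{N_B}\psi_t^B.$$

We run PopEstimator for both functions with failure probability $\delta/2$ and combine the intervals.

**Corollary 1.** This monitor is uniformly sound for $\varphi_t$, and its root-mean-square radius in each epoch up to time $T$ is $N^{-1/2}e^{O(\sqrt{\ln N})}$. Conversely, for $N_A=N_B$, every monitor has worst-case root-mean-square error $N^{-1/2}e^{\Omega(\sqrt{\ln N})}$ over the first two epochs.

### 5.3 From Monitoring to Intervention

Theorem 1 allows the policy to depend on the monitor's own output. The monitor can therefore trigger interventions without losing its guarantees.

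**Corollary 2.** Let $\varphi_0\le b$ and $\gamma\in(0,1]$. Suppose that a known fallback rule decreases $\varphi_t$ by at least $\gamma/N_0$ in conditional expectation whenever $\varphi_t>b$. Override the bank with this rule whenever the monitor's upper endpoint exceeds $b$. Then, with probability at least $1-2\delta$, both of the following hold up to time $T$.

1. At every step, $\varphi_t\le b+O\big(\ln(T/\delta)/(\gamma N)\big)$.
2. For every $\eta>0$, each epoch has at most $N^{o(1)}/\eta^2$ overrides at steps with $\varphi_t\le b-\eta$.

## 6 Conclusion and Future Work

For uniformly sampled populations with a time-invariant response law and $m=N^{o(1)}$, a complete log of inputs and decisions can replace the change function at a subpolynomial cost. We determined that cost for the estimation error, including the leading constant in the exponent.

For the radius of sound intervals under unknown adaptive policies, we only locate the coefficient of $\Lambda$ between $1/2$ and $1$. Our constants are not optimized, and we make no empirical claims. Our results also do not subsume [13]. Its intervals keep shrinking beyond $N$ steps, and its attention allocation example is not a population model. Continuous features and general well-being functions of actions and reactions remain open.

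## A Proofs of the Technical Claims in Section 3

For any process $Z$, write $\Delta Z(t)=Z(t+1)-Z(t)$.

### Proof of Lemma 1

Call $F$ a *statistic of order $j$* if $F(\mu)=\int g\,d\mu^{\otimes j}$ for a measurable $g:S^j\to[-1,1]$. Let $\partial F(\mu;s)$ be the sum of the $j$ integrals obtained by fixing one argument of $g$ to $s$ and integrating the others against $\mu$.

Suppose that $\mu'$ arises from $\mu$ by moving one individual from $s$ to $s'$. Along the segment from $\mu$ to $\mu'$, the first two derivatives of $F$ are bounded by $2j/N$ and $4j^2/N^2$. Hence

$$|F(\mu')-F(\mu)|\le\frac{2j}{N},\qquad \Big|F(\mu')-F(\mu)-\frac{\partial F(\mu;s')-\partial F(\mu;s)}{N}\Big|\le\frac{2j^2}{N^2}.\tag{2}$$

Define

$$G_{x,y}F(\mu)=\iint\mu(ds)\,\mu(d\bar s)\,Q(x\mid s)\int K(ds'\mid s,\bar s,x,y)\,\big[\partial F(\mu;s')-\partial F(\mu;s)\big].$$

This is the integral against $\mu^{\otimes(j+1)}$ of a function bounded in absolute value by $2jQ(x\mid s)$. For $j\le k$, it follows that

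$$L_0F=\frac1{4k}\sum_xG_{x,y_0}F,\qquad L_{(x,y)}F=\frac1{4k}\big(G_{x,y}F-G_{x,y_0}F\big)$$

are statistics of order $j+1$, and that $|L_{(x,y)}F(\mu_t)|\le p_t(x)$.

Let $F_\emptyset(\mu)=\int\sum_xf(x)Q(x\mid s)\,\mu(ds)$, which has order one. Put $F_{aw}=L_aF_w$ and $c_w(t)=F_w(\mu_t)$. Then (b) holds, and (a) is the first bound in (2).

By Assumption 1, the linear term in (2) has conditional mean

$$\frac1N\sum_{x,y}\pi_t(y\mid x)\,G_{x,y}F_w(\mu_t)=\frac{4k}{N}\sum_a\pi_t[a]\,c_{aw}(t).$$

The second bound in (2) now gives (c). ∎

### Proof of Lemma 2

Fix $w$. For $a=(x,y)$, the definition of $u_t$ gives

$$\mathbb E\big[u_{t+1}[a]-u_t[a]\mid\mathcal F_t\big]=p_t(x)\big(\pi_t[a]-u_t[a]\big).\tag{3}$$

Put $h_a(t)=c_{aw}(t)/(p_t(x)+N^{-1/2})$. Lemma 1(b) gives

$$|h_a(t)|\le1,\qquad |c_{aw}(t)-p_t(x)h_a(t)|\le N^{-1/2}.$$

Since $|p_{t+1}(x)-p_t(x)|\le1/N$, Lemma 1(a) gives

$$|\Delta h_a(t)|\le\sqrt N\,\big(|\Delta c_{aw}(t)|+|p_{t+1}(x)-p_t(x)|\big)\le\frac{5k}{\sqrt N}.$$

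Consider the corrected process

$$Z(t)=c_w(t)-\frac{4k}{N}\sum_{a\ne0}h_a(t)\,u_t[a].$$

The increment of $h_a(t)u_t[a]$ is $h_a(t)(u_{t+1}[a]-u_t[a])+u_{t+1}[a]\,\Delta h_a(t)$. Suppressing arguments, we also have the identity

$$\pi c-ph(\pi-u)=uc+(c-ph)(\pi-u).$$

Combining these facts with (3) and Lemma 1(c),

$$\Big|\mathbb E[\Delta Z(t)\mid\mathcal F_t]-\frac{4k}{N}\sum_au_t[a]\,c_{aw}(t)\Big|\le\frac{4km}{N}\cdot\frac{1+5k}{\sqrt N}+\frac{2k^2}{N^2}\le\frac{26k^2m}{N^{3/2}}.$$

Moreover, $|\Delta Z(t)|\le8km/N$. By the maximal Azuma–Hoeffding inequality, the martingale part of $Z$ stays within $12km\sqrt{\ell/N}$ of zero throughout the epoch, except with probability $2e^{-\ell}$.

Finally, $|Z-c_w|\le4km/N$. The total error between any two times is therefore at most

$$24km\sqrt{\ell/N}+\frac{26k^2m}{\sqrt N}+\frac{8km}{N}\le\rho.$$

A union bound over the fewer than $m^k$ words finishes the proof. ∎

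### Proof of Lemma 3

Level $j$ contributes $m^j\lceil N/B_j\rceil\le4km^{k+1}$ coordinates, which bounds $d$. The vector $v_t$ involves only coordinates $(w,s)$ with $s\le t$, so $b_t$ is $\mathcal F_t$-measurable.

Let $|w|=j<k$, and let $s\le t$ be the latest multiple of $B_j$. Then

$$v_w(t)=e_{w,s}+\frac{4k}{N}\sum_{\tau=s}^{t-1}\sum_au_\tau[a]\,v_{aw}(\tau).\tag{4}$$

The coefficients of the vectors $v_{aw}(\tau)$ are nonnegative and sum to at most

$$\frac{4km(B_j-1)}{N}\le m^{j-k}\le\frac12.$$

Downward induction on $j$ gives $\|v_w(t)\|_1\le2$.

Let $E_j$ be the maximum of $|c_w(t)-\langle\theta,v_w(t)\rangle|$ over $|w|=j$ and $t<N$. Then $E_k\le1$. Comparing (4) with Lemma 2 gives $E_j\le\rho+m^{j-k}E_{j+1}$. Since $m^{k^2}\ge N$,

$$E_0\le2\rho+m^{-k(k+1)/2}\le2\rho+N^{-1/2}\le3\rho.\qquad∎$$

### Proof of Theorem 1

**Preliminary bounds.** From $N\ge m\ge3$ and the definition of $k$, we have

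$$k^2\le4\ln N,\qquad k\ln m\le2\ln N,\qquad m^k\le me^\Lambda,\qquad k^2\le4m^{k-1}.$$

These give the stated bound on $\Gamma$. They also give $k^4m^2\ln N\le\Gamma$, and hence

$$N\rho^2+\beta^2\le C\,\Gamma\ln(2i/\delta).\tag{5}$$

Since $\|v_t\|\le2$, the matrix determinant lemma and the inequality of arithmetic and geometric means yield

$$\sum_{t<N}\ln(1+q_t)=\ln\det V_N\le d\ln(1+4N)\le\Gamma.\tag{6}$$

As $q_t\le4$, it follows that $\sum_tq_t\le3\Gamma$.

**Soundness.** Let $\xi_t=f(X_t)-\psi_t$. Given $\mathcal F_t$, it is centered and lies in an interval of length one, so it is $1/2$-sub-Gaussian. We use [1, Theorem 1]: for predictable $v_t$ and conditionally $R$-sub-Gaussian $\xi_t$, with probability at least $1-e^{-\ell}$,

$$\Big\|\sum_{s<t}v_s\xi_s\Big\|_{V_t^{-1}}^2\le R^2(\ln\det V_t+2\ell)\quad\text{for all }t.$$

Here $\|x\|_V^2=x^\top Vx$. By (6), the right side is at most $\Gamma+\ell$.

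The next identity holds on every run, so the dependence of $\theta$ on the future does not matter:

$$V_t(\hat\theta_t-\theta)=\sum_{s<t}v_s\xi_s+\sum_{s<t}v_sb_s-\theta.$$

In the $V_t^{-1}$-norm, the second term is at most $(\sum_{s<t}b_s^2)^{1/2}$ and the third is at most $\sqrt d$. If the event of Lemma 2 also holds, then $\|\hat\theta_t-\theta\|_{V_t}\le\beta$. By Cauchy–Schwarz,

$$|\langle\hat\theta_t,v_t\rangle-\psi_t|\le\beta\sqrt{q_t}+3\rho,$$

and clipping cannot increase the error. Epoch $i$ fails with probability at most $(2m^k+1)e^{-\ell}\le\delta/(i(i+1))$. These probabilities sum to at most $\delta$.

**Radius.** On every run, $\sum_t\varepsilon_t^2\le6\beta^2\Gamma+18N\rho^2$. Now apply (5).

**Estimation error.** Let $J_t(\vartheta)=\|\vartheta\|^2+\sum_{s<t}(f(X_s)-\langle\vartheta,v_s\rangle)^2$. Then $J_t(\vartheta)=\min J_t+\|\vartheta-\hat\theta_t\|_{V_t}^2$. Adding one square and minimizing gives the identity of [22]:

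$$\min J_{t+1}-\min J_t=\frac{(f(X_t)-\langle\hat\theta_t,v_t\rangle)^2}{1+q_t}.$$

The loss $(f(X_t)-\hat\psi_t)^2$ is at most this numerator and at most $1$. It is therefore at most $\min J_{t+1}-\min J_t+q_t/(1+q_t)$. Summing and using (6),

$$\sum_t(f(X_t)-\hat\psi_t)^2\le J_N(\theta)+\Gamma\le d+\sum_t(\xi_t+b_t)^2+\Gamma.$$

Both $\hat\psi_t-\psi_t$ and $b_t$ are $\mathcal F_t$-measurable. Taking expectations and cancelling $\sum_t\mathbb E\xi_t^2$ gives

$$\sum_t\mathbb E(\hat\psi_t-\psi_t)^2\le d+\Gamma+\sum_t\mathbb E b_t^2.$$

We always have $|b_t|\le3$. Apply Lemmas 2 and 3 with $\ell=\ln(2m^kN)$, for which the failure probability is at most $1/N$. This gives $\sum_t\mathbb Eb_t^2\le Ck^4m^2\ln N+9\le C\Gamma$.

**Cost.** There are at most $d$ nonzero vector registers, and each feeds at most one other register. The inverse $V_t^{-1}$ is maintained by rank-one updates. Each step therefore costs $O(d^2+m)=O(\Gamma^2)$, and the same bound holds for the memory. ∎

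### Proof of Theorem 2

Use $\pi_t$ in place of $u_t$ in (1). Lemma 2 still holds, by its proof with $Z=c_w$, and so does Lemma 3. The vectors $v_t$ are now deterministic.

Start from $V_0=I_d/d$. As in (6),

$$\sum_t\ln(1+q_t)=\ln\frac{\det V_N}{\det V_0}\le\Gamma,$$

so $\sum_t\min(1,q_t)\le2\Gamma$.

For $t<h$, output $[0,1]$. For $t\ge h$, use the clipped estimate $\langle\hat\theta_{t-h},v_t\rangle$, and put $q_t'=v_t^\top V_{t-h}^{-1}v_t$. Before clipping, the error is

$$\sum_{s<t-h}\alpha_s(\xi_s+b_s)-\frac1d\,v_t^\top V_{t-h}^{-1}\theta-b_t,\qquad \alpha_s=v_t^\top V_{t-h}^{-1}v_s.$$

The weights are deterministic and satisfy $\sum_s\alpha_s^2\le q_t'$. The term containing $\theta$ has absolute value at most $\sqrt{q_t'}$. Apply Azuma–Hoeffding to the noise and take a union bound over $t$. Together with Lemma 3, this shows that the radii

$$\varepsilon_t=\min\{1,\ \beta'\sqrt{q_t'}+3\rho\},\qquad \beta'=\sqrt{\ell+\ln(2N)}+3\rho\sqrt N+1,$$

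are valid throughout the epoch, except with probability $(2m^k+1)e^{-\ell}$. Uniform soundness follows as before.

Exclude step $t$ if $t<h$ or $\det V_t>2\det V_{t-h}$. Since

$$\sum_{h\le t<N}\ln\frac{\det V_t}{\det V_{t-h}}\le h\Gamma,$$

at most $h+h\Gamma/\ln2\le3h\Gamma$ steps are excluded.

At any other step, the eigenvalues of $V_{t-h}^{-1}V_t$ are at least $1$ and have product at most $2$. Hence $q_t'\le2q_t$. The squared radii of these steps therefore sum to at most $C\beta'^2\Gamma\le Cm^2\Gamma\ln^3(Ni/\delta)$. ∎

## B Proofs of the Technical Claims in Section 4

We use two standard facts.

- *Bounded differences* [7, Corollary 3.2]. If changing any one of $N$ independent inputs changes a function by at most $a$, then its variance is at most $Na^2/4$.
- *Fano's inequality* [21]. If each of $n$ laws has divergence at most $I$ from a common reference law, then every test between them errs, under one of them, with probability at least $1-(I+\ln2)/\ln n$.

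### Proof of Lemma 4

We work with formal power series in noncommuting variables $\mathsf x_a$, for $a\in\Sigma$. Write $[\,\cdot\,]_\kappa$ for the part of degree $\kappa$, viewed as a vector indexed by $\Sigma^\kappa$. Row $t$ of $A_\sigma$ is $[\prod_{s<t}(1+\mathsf x_{\sigma_s})]_\kappa$.

**Step 1: a tree.** For $1\le j\le r$, put

$$\lambda_j=\Big\lfloor\frac{N}{8\kappa rM^j}\Big\rfloor\ge\frac{N}{16\kappa rM^j}.$$

The nodes are the tuples $\nu=(\nu^1,\dots,\nu^r)$ of words of length at most $r$. There are at most $M$ such words. The root is the tuple of empty words. The parent of any other node is obtained by deleting the last letter $a$ of its last nonempty component $\nu^j$. This edge has label $a$ and length $\lambda_j$. For each $j$, there are fewer than $M^j$ such edges. Define the ordered product

$$E(\nu)=\prod_{j=1}^r\ \prod_{a\text{ in }\nu^j}\exp(\lambda_j\mathsf x_a).$$

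Split $w\in\Sigma^\kappa$ into blocks $w^1,\dots,w^r$ of length $r$. Let $\Pi=\prod_j\lambda_j^r$, and let $e_w$ be the unit vector of $w$. Then

$$\Pi\,e_w=\Big[\prod_{j=1}^r\ \prod_{a\text{ in }w^j}\big(\exp(\lambda_j\mathsf x_a)-1\big)\Big]_\kappa.\tag{7}$$

Expanding the product writes $\Pi e_w$ as a signed sum of $2^\kappa$ vectors $[E(\nu)]_\kappa$.

**Step 2: a walk with signed steps.** Traverse the tree depth first, ending at the root. Let move $i$ have label $a_i$ and signed length $n_i$, which is negative when the move goes toward the root. Then

$$\sum_i|n_i|<2\sum_jM^j\lambda_j\le\frac{N}{4\kappa}.$$

Retraced edges cancel. So if the walk first reaches $\nu$ after $i$ moves, then $\prod_{l\le i}\exp(n_l\mathsf x_{a_l})=E(\nu)$.

**Step 3: from signed steps to schedules.** For $\zeta\in\{0,\dots,\kappa\}$, put

$$n_i(\zeta)=(2\kappa+1)|n_i|+\zeta n_i\in\big[(\kappa+1)\lambda_r,\ 4\kappa|n_i|\big].$$

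Let the schedule $\sigma^\zeta$ consist of $n_1(\zeta)$ copies of $a_1$, then $n_2(\zeta)$ copies of $a_2$, and so on. Its length is less than $N$, and we pad it arbitrarily to length $N$. Write $A_\zeta=A_{\sigma^\zeta}$.

The row of $A_\zeta$ at the end of run $i$ is

$$P_i(\zeta)=\Big[\prod_{l\le i}(1+\mathsf x_{a_l})^{n_l(\zeta)}\Big]_\kappa.$$

The binomial coefficient $\binom{n_l(\zeta)}{j}$ is a polynomial in $\zeta$ with leading term $(n_l\zeta)^j/j!$. Thus $P_i$ has degree at most $\kappa$, and its coefficient of $\zeta^\kappa$ is $[\prod_{l\le i}\exp(n_l\mathsf x_{a_l})]_\kappa$. If the walk first reaches $\nu$ after $i$ moves, taking the $\kappa$-th finite difference gives

$$\kappa!\,[E(\nu)]_\kappa=\sum_{\zeta=0}^\kappa(-1)^{\kappa-\zeta}\binom\kappa\zeta P_i(\zeta).\tag{8}$$

**Step 4: spreading a row over many rows.** Every first visit is followed by another move, whose run has length at least $(\kappa+1)\lambda_r$. Let $P_i(\zeta)$ be the row $A_\zeta(t)$. Along the following run, $A_\zeta(t+h)$ is a polynomial in $h$ of degree at most $\kappa$. Its differences of order $\kappa+1$ vanish, so

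$$A_\zeta(t)=\sum_{l=1}^{\kappa+1}(-1)^{l-1}\binom{\kappa+1}{l}\frac1{\lambda_r}\sum_{h=1}^{\lambda_r}A_\zeta(t+lh).\tag{9}$$

The coefficients of this combination of rows have Euclidean norm at most $2^{\kappa+1}/\sqrt{\lambda_r}$.

**Step 5: counting dimensions.** Combining (7), (8), and (9) gives $m^\kappa\times N$ matrices $C_\zeta$ with

$$\kappa!\,\Pi\,I=\sum_{\zeta=0}^\kappa C_\zeta A_\zeta.$$

Each row of $C_\zeta$ has norm at most $\binom\kappa\zeta2^{2\kappa+1}/\sqrt{\lambda_r}$. Hence

$$\sum_\zeta\|C_\zeta\|\le G:=\frac{2\cdot8^\kappa m^{\kappa/2}}{\sqrt{\lambda_r}}.$$

Suppose that every $A_\zeta$ has fewer than $m^\kappa/(\kappa+1)$ singular values of size at least $\Pi/G$. Then some unit vector $\vartheta$ is orthogonal to all the corresponding right singular vectors. It satisfies $\|A_\zeta\vartheta\|<\Pi/G$ for every $\zeta$. This gives $\kappa!\,\Pi<\Pi$, a contradiction.

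Finally, the lower bounds on the $\lambda_j$ give $\Pi/G\ge N^{\kappa+1/2}/H$. ∎

### Proof of Lemma 5

**Parameters.** Let $r$ be the largest integer with $\kappa=r^2\le(1-\eta)\sqrt{\ln N/\ln m}$. Then $r\to\infty$, and $(2m)^\kappa$ and $M^r$ are both $N^{o(1)}$. So Lemma 4 applies for large $N$, with

$$H\le N^{(1-\eta)^2/2+o(1)}\le N^{(1-\eta)/2+o(1)}.$$

Take its schedule $\sigma$, and put $D=\lceil m^\kappa/(\kappa+1)\rceil=e^{(1-\eta-o(1))\Lambda}$.

**The environments.** Define $\chi(x,y)\in\mathbb R^\Sigma$ by

$$\chi_0(x,y)=1-|\mathcal X|\,\mathbf 1\{y\ne y_0\},\qquad \chi_a(x,y)=|\mathcal X|\,\mathbf 1\{(x,y)=a\}\quad(a\ne0).$$

Then $\|\chi(x,y)\|\le2m$. If $X$ is uniform and $Y$ is given by rule $a$, then $\mathbb E\chi(X,Y)$ is the unit vector of $a$.

An individual's state is the list of its own past feature–action pairs. The list starts empty and stops growing at length $\kappa+1$. For $\vartheta\in\mathbb R^{\Sigma^\kappa}$, put

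$$g(s)=\langle\vartheta,\ \chi(s_1)\otimes\dots\otimes\chi(s_\kappa)\rangle$$

on lists of length $\kappa$, and $g(s)=0$ on all other lists. Thus $\|g\|_\infty\le(2m)^\kappa\|\vartheta\|$.

Choose features with $f(x^+)=1$ and $f(x^-)=0$, and set

$$Q(x\mid s)=\frac1{|\mathcal X|}+g(s)\big(\mathbf 1\{x=x^+\}-\mathbf 1\{x=x^-\}\big).$$

This is a valid kernel if $\|g\|_\infty\le1/m$, and then $\psi_t=\bar f+\int g\,d\mu_t$.

**The mean.** Fix an individual and $\kappa$ times before $t$. The probability that these are exactly the times before $t$ at which the individual is drawn is $N^{-\kappa}(1-1/N)^{t-\kappa}$. On this event, its $\kappa$ features are independent and uniform. Hence $\mathbb E\psi_t=\bar f+z_t$, where

$$z_t=N^{-\kappa}(1-1/N)^{t-\kappa}(A_\sigma\vartheta)_t.$$

Restrict $\vartheta$ to the span of the top $D$ right singular vectors of $A_\sigma$, and let $\mathcal U$ be the image of this span under $\vartheta\mapsto z$. Since $(1-1/N)^{t-\kappa}\ge1/3$, we have $\|\vartheta\|\le3H\|z\|/\sqrt N$. So $\mathcal U$ has dimension $D$. For $\|z\|^2\le D$,

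$$\|g\|_\infty\le3(2m)^\kappa H\sqrt{D/N}\le N^{-\eta/2+o(1)}.$$

In particular, the kernel is valid for large $N$.

**The variance.** Generate each step from an independent pair consisting of the index drawn and a seed for the feature. The schedule is fixed and individuals do not interact. Changing one pair therefore affects at most two individuals, and changes $\psi_t$ by at most $4\|g\|_\infty/N$. For large $N$,

$$\operatorname{Var}\psi_t\le\frac{4\|g\|_\infty^2}{N}\le N^{-1-\eta/2}.$$

**The divergence.** The actions are determined by the features. Given the earlier observations, the law of $X_t$ is the conditional mean of $p_t$. The chain rule, convexity, and $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(\mathbb P_z\,\|\,\mathbb P_0)\le\sum_{t<N}2|\mathcal X|\,\mathbb E(\psi_t-\bar f)^2\le2m\|z\|^2+2mN^{-\eta/2}.\qquad∎$$

### Proof of Theorem 3

Fix $\eta$ and apply Lemma 5. Since $\ln m=o(\Lambda)$, we have $D/m=e^{(1-\eta-o(1))\Lambda}\to\infty$. It suffices to bound both sums from below by $cD/m$, and then to let $\eta$ tend to zero slowly.

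**Part 1.** Put $R^2=D/(20m)$. By comparing volumes, the ball of radius $R$ in $\mathcal U$ contains $2^D$ points at mutual distance at least $R/2$. Each of their laws has divergence at most $D/10+o(1)$ from $\mathbb P_0$.

Apply Fano's inequality to the test that returns the point nearest to $\hat\psi-\bar f$. For one of the points $z$, we get $\|\hat\psi-\bar f-z\|\ge R/4$ with probability at least $3/4$. In that environment,

$$\mathbb E\|\hat\psi-\psi\|^2\ge\tfrac12\mathbb E\|\hat\psi-\bar f-z\|^2-\sum_t\operatorname{Var}\psi_t\ge\frac{3R^2}{128}-o(1)\ge\frac{cD}{m}.$$

**Part 2.** Let $P$ be the orthogonal projector onto $\mathcal U$. Its trace is $D$, so the indices $t$ with $P_{tt}\ge D/(2N)$ contribute at least $D/2$ to the trace. Fix such an index and put

$$z=\frac{Pe_t}{10\sqrt{mP_{tt}}},\qquad\text{so that}\qquad \|z\|^2=\frac1{100m},\quad z_t=\sqrt{\frac{P_{tt}}{100m}}.$$

By Chebyshev's inequality, $\psi_t\ge\bar f+z_t/2$ with probability $1-o(1)$ in the environment of $z$. By soundness, the monitor's upper endpoint is at least $\bar f+z_t/2$ with $\mathbb P_z$-probability at least $3/4-o(1)$.

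By Pinsker's inequality, $\mathbb P_z$ and $\mathbb P_0$ are within $1/10+o(1)$ in total variation. Under $\mathbb P_0$, the lower endpoint is at most $\bar f$ with probability at least $3/4$. For large $N$, both endpoint events thus hold with $\mathbb P_0$-probability at least $1/3$, and together they force $\varepsilon_t\ge z_t/4$.

Hence $\mathbb E_0\,\varepsilon_t^2\ge P_{tt}/(4800m)$. Summing over the chosen indices gives $cD/m$. ∎

### Proof of Theorem 4

Each individual has a state in $\{0,1\}$ and shows it as its feature. Initially, half of the states are $1$. After an interaction, the state becomes $1$ if $Y_t=W_t$, and $0$ otherwise.

Let the agent choose $Y_t=W_t$ with a prescribed probability $\alpha_t$. The actions are then fair bits that are independent of all states and features. Moreover,

$$\mathbb E\psi_{t+1}=\mathbb E\psi_t+\frac{\alpha_t-\mathbb E\psi_t}{N}.$$

Take any sequence with $z_0=0$, $|z_t|\le1/4$, and $|z_{t+1}-z_t|\le1/(4N)$. The choice

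$$\alpha_t=\tfrac12+z_t+N(z_{t+1}-z_t)\in[0,1]$$

gives $\mathbb E\psi_t=\frac12+z_t$. As in Lemma 5, $\operatorname{Var}\psi_t\le1/N$, and the log has divergence at most $4\|z\|^2+4$ from a sequence of independent fair bits.

Take $D=\lfloor N^{1/3}\rfloor$ disjoint time intervals of length $\lfloor N/D\rfloor$. On each, place a tent function with slopes $\pm1/(4N)$. Each tent has squared norm $1/192+o(1)$. By the Varshamov–Gilbert bound [21, Lemma 2.9], there are at least $2^{D/8}$ sums of tents, any two of which differ in at least $D/8$ tents.

Their divergences are at most $(1/48+o(1))D$, and their mutual squared distances are at least $cD$. By Fano's inequality, every test between them errs under one of them with probability at least $1/2$. As in Part 1 of Theorem 3, one of these policies forces $\mathbb E\|\hat\psi-\psi\|^2\ge cD-1$. Dividing by $N$ proves the claim. ∎

## C Proofs of the Technical Claims in Section 5

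### Proof of Corollary 1

The combined radius is at most $(2N/N_0)\varepsilon_t$, and $m$ is constant. The upper bound follows from Theorem 1.

For the converse, let group $B$ be static. Let group $A$ be an environment from Theorem 3 with population size $N_A$, and advance its schedule at each arrival from $A$. A monitor for $\varphi$ yields a randomized monitor for the average normalized score of $A$. To obtain it, simulate the arrival order and group $B$, record the estimate just before each arrival from $A$, and add the known mean of $B$.

By Hoeffding's inequality, the first $2N=4N_A$ steps contain fewer than $N_A$ arrivals from $A$ with probability at most $e^{-N_A/2}$. In that case, use $0$ for the missing estimates. Theorem 3 now shows that the expected total squared error for $\varphi$ is at least $e^{\Omega(\sqrt{\ln N})}-N_Ae^{-N_A/2}$ in some environment. ∎

### Proof of Corollary 2

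The bank together with the override is an agent satisfying Assumption 1. Thus all intervals are valid with probability at least $1-\delta$. On this event, the fallback rule is used whenever $\varphi_t>b$.

Each step changes $\varphi_t$ by at most $1/N_0$. Put $L=\ln(T^2/\delta)$. By Azuma–Hoeffding and a union bound, with probability at least $1-\delta$, the martingale part of $\varphi$ rises by at most $\sqrt{2nL}/N_0$ over every stretch of $n$ steps up to time $T$.

Suppose that $\varphi_t>b$. Let $s<t$ be the last time with $\varphi_s\le b$, and put $n=t-s-1$. Then

$$\varphi_t\le b+\frac{1-\gamma n+\sqrt{2nL}}{N_0}\le b+\frac{1+L/(2\gamma)}{N_0}.$$

This proves the first claim. An override at a step with $\varphi_t\le b-\eta$ requires a radius greater than $\eta/2$. By Corollary 1, the squared radii in an epoch sum to $N^{o(1)}$, which proves the second claim. ∎
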